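# Discretion and Commitment Generate the Same Surprises in the Continuous-Time Cukierman–Meltzer Model

Claude

*Autonomous unpublished manuscript*

*Abstract*—**We study a stochastic control problem with active learning, in which a privately informed policy maker gains from surprising an observer, together with the game that arises when he cannot commit. In continuous time, and for any square-integrable preference process, we prove that in every square-integrable equilibrium the unanticipated part of the control is exactly the optimal control under commitment. The anticipated part is governed by a scalar backward stochastic differential equation. Hence there is at most one equilibrium outcome, with nonlinear and history-dependent strategies allowed, if the horizon is finite and there are no sunspots, or for any horizon under a transversality condition. We construct this equilibrium for bounded preferences (in weak form) and for stable, nondegenerate Gaussian state-space preferences. In the Gaussian case it is linear, and every other equilibrium outcome is strictly worse. In the original discrete-time model with a finite horizon, the surprises converge to the commitment policy as the period shrinks, uniformly over equilibria with bounded fourth moments.**

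## I. Introduction

When a controller's payoff depends on what an observer has learned, each action both earns a return and shapes later estimates. Such a problem can be posed in two ways. Under *commitment*, the controller selects a policy knowing that the observer's filter will be matched to it, which gives a nonneutral stochastic control problem. Under *discretion*, he takes the filter as given, which gives a dynamic signaling game. For linear-quadratic games of this kind one usually constructs a linear equilibrium and leaves open whether there are others [8], [18]. Even for the one-period Kyle model, uniqueness in the nonlinear class is a recent result [17].

The monetary policy model of Cukierman and Meltzer [10] has been studied in both ways. Its authors found a linear equilibrium under discretion, and later work such as [12] also considers linear equilibria. Başar [3] solved the commitment problem for scalar Gaussian AR(1) preferences in the affine class. Using auxiliary zero-sum games, he gave conditions under which this solution is globally optimal, and he proposed ARMA preferences as a next step. Başar and Salmon [4] contrasted the two solutions, stressing that only a committed policy maker takes the dual effect of his policy into account.

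The main objective of this paper is to show that, in continuous time, the control problem determines the solution of the game. For any square-integrable preference process, Gaussian or not, every square-integrable equilibrium has the form

$$\text{discretionary control}=\text{public forecast}+\text{optimal committed control},$$

where the last term is driven by the forecast errors. The public therefore learns exactly as much under discretion as under commitment. A decomposition of this kind is familiar in the static inflation game, where nothing is learned. In the dynamic model it is false for periods of fixed length (see Section VI).

The decomposition reduces the game to one backward equation, from which we obtain uniqueness under the conditions listed in the abstract. For the Gaussian preferences of Section V, it also shows that no trigger or reputational scheme of the kind proposed in [2] improves on the linear equilibrium, at any discount rate.

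The closest uniqueness theorem we know of is that of Faingold and Sannikov [11], for continuous-time games with one strategic and one behavioral type. They also show that Brownian monitoring defeats trigger strategies under complete information. Here all types are strategic, and the type follows an arbitrary process.

Several ingredients are borrowed. The idea that deviations preserving the law of the observations force an optimal coupling appears, in a static setting, in [16]. The commitment problem is a causal transport problem in the sense of [1], and its existence proof follows [9]. Its saddle point is the counterpart of the one in [3]. For preferences constant in time, that saddle point corresponds to the equilibrium of Çetin's Kyle model with quadratic penalties [7].

Section II formulates the two problems, and Section III treats commitment. Section IV contains the main theorems. Section V constructs equilibria, and Section VI returns to discrete time. Section VII concludes.

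## II. The Model and the Two Solution Concepts

In [3] and [10] the policy maker observes a preference parameter $x_i$ and chooses $u_i$. The public observes $y_i=u_i+w_i$ and forms a forecast $f_i$ of $u_i$ from $I_i=(y_0,\dots,y_{i-1})$. The payoff is

$$E\sum_i\beta^i\Big[x_i(u_i-f_i)-\tfrac12u_i^2\Big].\tag{2.1}$$

The continuous-time model, with processes in $\mathbb R^d$, is

$$dY_t=u_t\,dt+dW_t,\qquad J(u,f)=E\int_0^Te^{-rt}\Big[x_t\cdot(u_t-f_t)-\tfrac12|u_t|^2\Big]dt.\tag{2.2}$$

Here $T\le\infty$ and $r\ge0$, with $r>0$ if $T=\infty$. We use the weak formulation.

The private information is a fixed filtered space $(\Omega^1,\mathbb H,P^1)$, which may include a randomizing device. It carries a progressive process $x$, about which we assume only that

$$\|x\|^2:=E\int_0^Te^{-rt}|x_t|^2dt<\infty .$$

The public information is a *base* $(\Omega^0,\mathbb G,Q,B)$. This is a filtered probability space with trivial $\mathcal G_0$ and a $\mathbb G$-Brownian motion $B$. On the *Wiener base*, $\mathbb G$ is generated by $B$. Larger filtrations allow public randomization. A base is *sunspot-free* if every local martingale on it is a constant plus a stochastic integral with respect to $B$. The Wiener base is sunspot-free.

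On $\Omega^0\times\Omega^1$, let $\mathbb F$ be the product filtration and $R=Q\otimes P^1$. A *control* is an $\mathbb F$-progressive process $a$ with locally square-integrable paths, such that the stochastic exponential $D^a=\mathcal E(\int a\,dB)$ is an $R$-martingale and $\|a\|_a<\infty$. The notation is

$$P^a=D^aR,\qquad\langle g,h\rangle_a=\int_0^Te^{-rt}E^a[g_t\cdot h_t]\,dt,\qquad\|g\|_a^2=\langle g,g\rangle_a .$$

We also use a measure as the subscript. Under $P^a$, the process $W=B-\int a\,dt$ is a Brownian motion and the private information keeps its law $P^1$. If $T=\infty$, a measure means a consistent family of measures on the σ-fields at finite times.

Put $\hat a_t=E^a[a_t|\mathcal G_t]$. A control is *public* if it is $\mathbb G$-progressive, and *balanced* if $\hat a=0$.

The model (2.2) lives on a base $(\Omega^0,\mathbb G,P^0,Y)$, so that $P^0$ is the law of the public history when $u=0$.

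*Definition 2.1:*

i) The *commitment problem* is to maximize $J(u,\hat u)$ over controls $u$.

ii) An *equilibrium* consists of a base, a control $u$, and the forecast $f=\hat u$, such that $J(u,f)\ge J(u',f)$ for every control $u'$ with $\|f\|_{u'}<\infty$. Its *outcome* is the law of $(x,Y,u,f)$ under $P^u$.

The restriction on $u'$ ensures that its payoff is defined. It excludes no control in the equilibria of Section V.

We need two standard facts. First, if $D=1+\int q\,dB$ is a nonnegative martingale, then (see [13])

$$E_R[D_t\log D_t]=\tfrac12E_R\int_0^t|q_s|^2/D_s\,ds,\qquad 0/0:=0.\tag{2.3}$$

Second, let $\mathbb K$ be either $\mathbb G$ or the filtration generated by $B$ and $\mathbb H$. For every control $a$,

$$E_R[D^a_t|\mathcal K_t]=\mathcal E\Big(\int\tilde a\,dB\Big)_t,\qquad\tilde a_t=E^a[a_t|\mathcal K_t].\tag{2.4}$$

Indeed, $\mathbb K$-martingales are $\mathbb F$-martingales under $R$, and $\sup_{s\le t}D^a_s$ is integrable by (2.3) and Doob's inequality. The conditional expectation may therefore be taken inside $\int D^aa\,dB$ [5]. In particular, $a$ is balanced if and only if $E_R[D^a_t|\mathcal G_t]=1$ for all $t$.

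A public control $g$ defines a new base, the *$g$-shifted base*, with measure $Q^g=D^gQ$ and Brownian motion $\nu^g=B-\int g\,dt$. Direct computation gives

$$\mathcal E\Big(\int(g+a)\,dB\Big)=D^g\,\mathcal E\Big(\int a\,d\nu^g\Big).\tag{2.5}$$

*Lemma 2.1:* Let $g$ be a public control, and $a$ a balanced control on the $g$-shifted base. Then $u=g+a$ is a control on the original base and generates the same measure as $a$. Under this measure the public history has law $Q^g$, and

$$\hat u=g,\qquad\|u\|_u^2=\|g\|_g^2+\|a\|_a^2 .$$

Every control $u$ arises in this way.

*Proof:* The direct statement follows from (2.5) and $\hat a=0$. Conversely, $\hat u$ is a public control by (2.4) and Jensen's inequality. By (2.5), $u-\hat u$ is a control on the $\hat u$-shifted base, and it is clearly balanced. □

We call $u-\hat u$ the *surprise*.

## III. The Commitment Problem

For a control $a$ on any base, define

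$$S(a)=\langle x,a\rangle_a-\tfrac12\|a\|_a^2 .$$

Lemma 2.1 gives

$$J(u,\hat u)=S(u-\hat u)-\tfrac12\|\hat u\|_u^2,\tag{3.1}$$

where $S$ is evaluated on the $\hat u$-shifted base. We therefore maximize $S$ over balanced controls.

*Proposition 3.1:* There are a number $V$ and nonanticipating functionals $\alpha^*_t(\omega^1,B)$ and $\delta_t(B)$ such that the following hold on every base.

i) $\alpha^*(B)$ is a balanced control, $S(\alpha^*)=V$, and $E^{\alpha^*}[x_t|\mathcal G_t]=\delta_t(B)$.

ii) Every other balanced control $a$ has $S(a)<V$.

Consequently $u=\alpha^*(Y)$ is the unique solution of the commitment problem, and $V$ is its value.

*Proof:* We work first on the Wiener base. Let $\mathcal D$ be the convex set of nonnegative martingales $D=1+\int q\,dB$ such that $E_R[D_t|\mathcal G_t]=1$ and $E_R\int_0^T e^{-rt}|q|^2/D\,dt<\infty$. It contains the density of every balanced control.

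Given $\omega^1$, such a $D$ is a supermartingale. Since its mean is one, $E_R[D_t|\omega^1]=1$. By this fact and (2.3), $S$ extends to $\mathcal D$ in either of the forms

$$S(D)=\tfrac12\|x\|^2-\tfrac12E_R\int_0^Te^{-rt}\frac{|q_t-D_tx_t|^2}{D_t}\,dt,\tag{3.2a}$$

$$S(D)=E_R\int_0^Te^{-rt}x_t\cdot q_t\,dt-\int E_R[D_t\log D_t]\,\mu(dt).\tag{3.2b}$$

Here $\mu$ has density $re^{-rt}$ on $[0,T)$ and, if $T<\infty$, an atom of mass $e^{-rT}$ at $T$. Thus $S$ is concave, and $V:=\sup_{\mathcal D}S$ is finite.

The function $\phi(s)=s\log s$ satisfies

$$\frac{\phi(s)+\phi(s')}2-\phi\Big(\frac{s+s'}2\Big)\ge\frac{(s-s')^2}{4(s+s')}.$$

For a maximizing sequence $D^n$, (3.2b) and the Cauchy–Schwarz inequality then give

$$\frac18\int\big(E_R|D^n_t-D^k_t|\big)^2\mu(dt)\le V-\frac{S(D^n)+S(D^k)}2\longrightarrow0 .$$

The integrand is nondecreasing in $t$, so $D^n_t$ converges in $L^1$ for each $t$. The continuous martingales $D^n-D^k$ then tend to zero locally uniformly in probability, and so do their quadratic variations.

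Hence the limit has the form $D=1+\int q\,dB$, with $(D^n,q^n)\to(D,q)$ almost everywhere along a subsequence. The constraint $E_R[D_t|\mathcal G_t]=1$ passes to the limit. Fatou's lemma in (3.2a) shows that $D\in\mathcal D$ and $S(D)=V$. The last display also shows that the maximizer is unique.

To see that $D$ is positive, let $D^\epsilon=(1-\epsilon)D+\epsilon$. We have $\phi(D^\epsilon)\le(1-\epsilon)\phi(D)$ everywhere, and $\phi(D^\epsilon)=\epsilon\log\epsilon$ where $D=0$. Therefore

$$V\ge S(D^\epsilon)\ge(1-\epsilon)V+\epsilon\log(1/\epsilon)\int R(D_t=0)\,\mu(dt).$$

Dividing by $\epsilon$ and letting $\epsilon\downarrow0$ shows that the integral vanishes. Since zero is absorbing for $D$, it is never reached. Now set

$$\alpha^*=q/D,\qquad\delta_t=\int D_tx_t\,dP^1 .$$

Evaluating these functionals along the Brownian motion of any base gives i).

For ii), let $a$ be balanced on any base, and define $\tilde a$ by (2.4) with $\mathbb K$ generated by $B$ and $\mathbb H$. Then $\tilde a$ is a balanced control on the Wiener base, and

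$$S(a)=S(\tilde a)-\tfrac12\|a-\tilde a\|_a^2\le V .$$

Equality requires $a=\tilde a=\alpha^*$. The last assertion follows from (3.1). □

As in [3], the optimal policy and the observer's estimate form a saddle point. We use this only in Section V-A.

*Proposition 3.2:* Every control $a$ with $\|\delta\|_a<\infty$, balanced or not, satisfies

$$S(a)-\langle\delta,a\rangle_a\le V.\tag{3.3}$$

*Proof:* By Lemma 2.1 and Proposition 3.1, every control $b$ satisfies $S(b)\le V+\langle x,\hat b\rangle_b$. Apply this to the control $b$ with density $(1-\epsilon)D^{\alpha^*}+\epsilon D^a$. Concavity gives $S(b)\ge V+\epsilon(S(a)-V)$.

Put $\Lambda_t=E_R[D^a_t|\mathcal G_t]$, $\hat x_t=E^a[x_t|\mathcal G_t]$, and $\theta=\epsilon\Lambda/(1-\epsilon+\epsilon\Lambda)$. By Bayes' rule,

$$\hat b=\theta\hat a,\qquad E^b[x_t|\mathcal G_t]=(1-\theta_t)\delta_t+\theta_t\hat x_t .$$

The public density under $P^b$ is $1-\epsilon+\epsilon\Lambda$, so

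$$S(a)-V\le\epsilon^{-1}\langle x,\hat b\rangle_b=\big\langle(1-\theta)\delta+\theta\hat x,\ \hat a\big\rangle_a .$$

As $\epsilon\downarrow0$, the right side tends to $\langle\delta,\hat a\rangle_a=\langle\delta,a\rangle_a$ by dominated convergence. □

## IV. Equilibria Under Discretion

Fix an equilibrium $(u,f)$. Let $Q$ be the law of the public history in this equilibrium. The cumulative forecast error $\nu=Y-\int f\,dt$ is a Brownian motion under $Q$.

The forecast $f$ is an unknown functional with no regularity, so we use deviations whose effect on the public history is known exactly. For a public control $g$ with $\|f\|_g<\infty$, Lemma 2.1 and Proposition 3.1 give

$$J\big(g+\alpha^*(\nu^g),f\big)=V+\langle\delta(\nu^g),g-f\rangle_g-\tfrac12\|g\|_g^2 .\tag{4.1}$$

### A. The Surprise

*Theorem 4.1:* In every equilibrium,

$$u_t=f_t+\alpha^*_t(\nu),\qquad E^u[x_t|\mathcal G_t]=\delta_t(\nu),\qquad J(u,f)=V-\tfrac12\|f\|_Q^2 .\tag{4.2}$$

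In particular, the joint law of preferences, surprises, forecast errors, and public estimates of $x$ is the same as under commitment.

*Proof:* Take $g=f$ in (4.1). This deviation leaves the law of the public history equal to $Q$, and it earns $V-\frac12\|f\|_Q^2$. By (3.1), the equilibrium control earns $S(u-f)-\frac12\|f\|_Q^2$. Hence $S(u-f)\ge V$. But $u-f$ is balanced on the $f$-shifted base, so Proposition 3.1 gives (4.2). □

### B. The Forecast

The remaining loss from discretion at time $t$ is

$$G_t=\tfrac12E^Q\Big[\int_t^Te^{-r(s-t)}|f_s|^2ds\,\Big|\,\mathcal G_t\Big],$$

and the equilibrium payoff is $V-G_0$. The process $X_t=e^{-rt}G_t+\frac12\int_0^te^{-rs}|f_s|^2ds$ is a $Q$-martingale. Its Kunita–Watanabe decomposition with respect to $\nu$ gives

$$dG_t=\big(rG_t-\tfrac12|f_t|^2\big)dt+Z_t\cdot d\nu_t+dN_t,\tag{4.3}$$

where $N$ is a local martingale with $N_0=0$ and $[N,\nu]=0$. On a sunspot-free base $N=0$, because martingale representation is preserved by the change of measure from $P^0$ to $Q$.

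*Theorem 4.2:* In every equilibrium, $f=\delta(\nu)-Z$. Thus $G$ solves

$$dG_t=\Big(rG_t-\tfrac12|\delta_t(\nu)-Z_t|^2\Big)dt+Z_t\cdot d\nu_t+dN_t,\tag{4.4}$$

with $G_T=0$ if $T<\infty$.

*Proof:* Let $\eta=\delta(\nu)-f-Z$, and let $k^0=\eta/|\eta|$, with $k^0=0$ where $\eta=0$. Choose a stopping time $\tau\le t_0<\infty$ up to which both $\int(|f|^2+|Z|^2+|\delta|^2)\,dt$ and $\int k^0d\nu$ are bounded. Put $k=k^01_{[0,\tau]}$ and $g=f+\epsilon k$.

The law $Q^g$ has density $\mathcal E(\epsilon\int k\,d\nu)$ with respect to $Q$. This density is bounded, is constant after $\tau$, and tends to one uniformly as $\epsilon\downarrow0$. So $g$ is a public control with $\|f\|_g<\infty$.

Stopped at $\tau$, the process $\int e^{-rt}dN$ is a uniformly integrable $Q$-martingale, being the difference of $X-X_0$ and a square-integrable martingale. It remains one under $Q^g$, since $[N,\nu]=0$ and the density is bounded. Girsanov's theorem now gives

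$$\tfrac12\|f\|_g^2=E^g[X_\tau]=G_0+\epsilon\langle Z,k\rangle_g .$$

Substitute this in (4.1) and compare with the equilibrium payoff $V-G_0$. The result is

$$\big\langle\delta(\nu^g)-f-Z,\ k\big\rangle_g\le\tfrac\epsilon2\|k\|_g^2 .\tag{4.5}$$

We claim that $\langle\delta(\nu^g),k\rangle_g\to\langle\delta(\nu),k\rangle_Q$ as $\epsilon\downarrow0$. This is clear if $\delta$ is replaced by a bounded continuous functional of time and path, because $|\nu^g-\nu|\le\epsilon t_0$. Such functionals are dense in $L^2$ for the product of Lebesgue measure on $[0,t_0]$ and Wiener measure. The approximation error is uniform in $\epsilon$, because $|k|\le1$ and $\nu^g$ is a Brownian motion under $Q^g$. This proves the claim.

Letting $\epsilon\downarrow0$ in (4.5) gives $E^Q\int_0^\tau e^{-rt}|\eta_t|\,dt\le0$. Such stopping times exhaust the time interval, so $\eta=0$. □

### C. Uniqueness

Call an equilibrium *nonexplosive* if the following transversality condition holds under $P^0$:

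$$E^0\sup_{s\le t}G_s<\infty\ \text{ for all finite }t\le T,\qquad\text{and}\qquad e^{-rt}E^0G_t\to0\ \text{ if }T=\infty.\tag{4.6}$$

Every equilibrium with bounded forecasts is nonexplosive.

*Theorem 4.3:*

i) If $T<\infty$, all equilibria on sunspot-free bases have the same outcome.

ii) For $T\le\infty$, a nonexplosive equilibrium has a strictly higher payoff than every equilibrium with a different outcome, on any base. In particular, all nonexplosive equilibria have the same outcome.

*Proof:* Take two equilibria, indexed by $j=1,2$, and pass to the path spaces of $(\nu,G^j,\int f^jdt)$. As in [19], realize both under one measure $Q$, with the same $\nu$ and conditionally independent given $\nu$.

Let $M$ be a martingale of the first system, and let $A_j$ be an event of system $j$ up to time $s$. Then

$$E[(M_t-M_s)1_{A_1}1_{A_2}]=E[(M_t-M_s)1_{A_1}Q(A_2|\nu)]=0,$$

because $Q(A_2|\nu)$ depends only on $\nu$ up to time $s$. Hence martingales and local martingales of either system keep that property in the joint filtration.

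In particular, $\Lambda^j=\mathcal E(-\int f^jd\nu)$ is a martingale, being the density of $P^0$ with respect to $Q$ in equilibrium $j$. Let $\tilde P=\Lambda^1Q$. Under $\tilde P$, the process $Y^1=\nu+\int f^1dt$ is a Brownian motion and $N^1,N^2$ are local martingales.

Put $H=G^1-G^2$ and $\zeta=f^2-f^1$. Theorem 4.2 gives $Z^1-Z^2=\zeta$, so (4.3) yields

$$dH=\big(rH+\tfrac12|\zeta|^2\big)dt+\zeta\cdot dY^1+dN^1-dN^2.\tag{4.7}$$

By Theorem 4.1, the two outcomes coincide if $\zeta=0$.

i) Here $N^1=N^2=0$, $H$ is continuous, and $H_T=0$. By (4.7),

$$\exp\Big(-H_t+r\int_0^tH_s\,ds\Big)=e^{-H_0}\,\Lambda^2_t/\Lambda^1_t,$$

which is a $\tilde P$-martingale. Fix $t$, and let $\tau\le T$ be the first time $s\ge t$ at which $H_s\ge0$. Optional sampling, conditionally on the joint history at $t$, gives

$$e^{-H_t}=\tilde E_t\exp\Big(-H_\tau+r\int_t^\tau H_s\,ds\Big)\le1 .$$

Thus $H\ge0$, and by symmetry $H=0$. Its quadratic variation vanishes, so $\zeta=0$.

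ii) Let equilibrium 1 be nonexplosive. By (4.7), $e^{-rt}H_t-\frac12\int_0^te^{-rs}|\zeta_s|^2ds$ is a local martingale under $\tilde P$. Also $H\le G^1$, and $G^1$ has the same law under $\tilde P$ as under $P^0$. Localization and the first part of (4.6) give

$$H_0+\tfrac12\tilde E\int_0^te^{-rs}|\zeta_s|^2ds\le e^{-rt}E^0G^1_t .$$

Taking $t=T$, or letting $t\to\infty$, we obtain

$$G^2_0\ge G^1_0+\tfrac12\|f^2-f^1\|^2_{\tilde P}.$$

Since the payoffs are $V-G_0^j$, this proves ii). □

*Remark 4.1:* Let $r=0$ and let the base be sunspot-free. Then (4.4) says that $\exp(G_t-\int_0^t\delta\,d\nu)$ equals the martingale $e^{G_0}\mathcal E(-\int f\,d\nu)_t$. The cost of discretion is therefore an explicit function of the commitment solution:

$$V-J(u,f)=\log E^Q\exp\Big(-\int_0^T\delta_t(\nu)\cdot d\nu_t\Big).$$

*Remark 4.2:* Part i) does not extend to $T=\infty$. Let $x=0$ and $d=1$. Besides $u=f=0$, consider $u=f=-r\nu$, where $d\nu=r\nu\,dt+dY$. For a competing control $f+a$, Itô's formula for $e^{-rt}(r\nu^2+1)/2$ gives $J=-\frac12-\frac12\|a\|^2$. So this is a second equilibrium in the sense of Definition 2.1. It violates (4.6).

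## V. Existence of Equilibria

### A. Bounded Preferences

*Theorem 5.1:* If $x$ is bounded, then for $T\le\infty$ there is a nonexplosive equilibrium on a sunspot-free base. Its public filtration is generated by the observations and the past forecasts.

*Proof:* Work on the Wiener base, with measure $Q$ and Brownian motion $\nu$. The functional $\delta$ is bounded. The driver $-rG+\frac12|\delta-Z|^2$ is therefore bounded at the origin, has quadratic growth in $Z$ with a gradient of linear growth, and is strictly monotone in $G$ if $r>0$. For such a driver, equation (4.4) with $N=0$ has a solution with $G$ bounded and $Z$ square integrable on finite intervals. See [15] for $T<\infty$ and [6] for $T=\infty$.

Set $f=\delta-Z$. Then $G_t=\frac12E^Q[\int_t^Te^{-r(s-t)}|f_s|^2ds\,|\,\mathcal G_t]$. Since $G$ is bounded, $\int f\,d\nu$ is a BMO martingale on finite intervals, so $\mathcal E(-\int f\,d\nu)$ is a martingale [14]. Define

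$$P^0=\mathcal E\Big(-\int f\,d\nu\Big)Q,\qquad Y=\nu+\int f\,dt,\qquad u=f+\alpha^*(\nu).$$

The resulting base is sunspot-free, and its filtration is generated by $\nu=Y-\int f\,dt$. By Lemma 2.1, $\hat u=f$ and $J(u,f)=V-G_0$.

Let $u'$ be any control, and put $a=u'-f$. Under $P^{u'}$, the drift of $e^{-rt}G_t$ is $e^{-rt}$ times

$$-\tfrac12|f|^2+Z\cdot a=\tfrac12|f|^2-f\cdot(\delta+u')+\delta\cdot u'\ \ge\ \tfrac14|f|^2-\text{const}\cdot(1+|u'|^2).$$

Since $G$ is bounded, localization shows that $\|f\|_{u'}<\infty$. By (2.5), $a$ is then a control on the Wiener base, and Itô's formula gives $\frac12\|f\|_a^2=G_0+\langle Z,a\rangle_a$. Using (3.3),

$$J(u',f)=S(a)-\langle f,a\rangle_a-\tfrac12\|f\|_a^2=S(a)-\langle\delta,a\rangle_a-G_0\le V-G_0 .$$

Condition (4.6) holds because $G$ is bounded. □

### B. Gaussian State-Space Preferences

Let

$$x_t=\bar x_t+Cz_t,\qquad dz_t=Az_t\,dt+dv_t,\qquad z_0\sim N(0,\Sigma_0).\tag{5.1}$$

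Here $z$ is $\mathbb H$-adapted, and $v$ is an $\mathbb H$-Wiener process with covariance $\Gamma$ per unit time. We assume that $\bar x$ is deterministic and bounded, $A$ is Hurwitz, $(A,\Gamma)$ is controllable, and $\Sigma_0\succ0$. This covers stationary continuous-time ARMA preferences of any order, with the state observed by the policy maker.

With $\top$ denoting the transpose, consider

$$\dot\Sigma=A\Sigma+\Sigma A^\top+\Gamma-\Sigma L^\top L\Sigma,\qquad\Sigma(0)=\Sigma_0,\tag{5.2a}$$

$$-\dot\Pi=A^\top\Pi+\Pi A-r\Pi+L^\top L,\qquad\Pi(T)=0,\tag{5.2b}$$

$$L=C(I+\Sigma\Pi)^{-1},\qquad K=\Sigma L^\top,\tag{5.2c}$$

$$-\dot m=(A-KL)^\top m-rm+L^\top\bar x,\qquad m(T)=0,\qquad b=\bar x-K^\top m.\tag{5.2d}$$

If $T=\infty$, boundedness replaces the terminal conditions.

*Lemma 5.1:* System (5.2) has a solution with $\Sigma\succ0$ and $\Pi\succeq0$ for which $\Sigma,\Sigma^{-1},\Pi,L$, and $m$ are bounded. The forward transition matrix of $A-KL$ is bounded as well.

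*Proof:* Fix a continuous $\Pi\succeq0$, and solve (5.2a), (5.2c) for as long as $\Sigma\succ0$. Dropping the last term of (5.2a) gives $\Sigma\preceq\bar\sigma I$, with $\bar\sigma$ independent of $\Pi$.

From $C=L(I+\Sigma\Pi)$ we get $L\Sigma L^\top\preceq C\Sigma C^\top$. Hence $\Sigma L^\top L\Sigma\preceq c\Sigma$ with $c=\bar\sigma\|C\|^2$, and

$$\Sigma_t\succeq e^{-ct}e^{At}\Sigma_0e^{A^\top t}+\int_0^te^{-cs}e^{As}\Gamma e^{A^\top s}ds\succeq\underline\sigma I$$

for some $\underline\sigma>0$. So $\Sigma$ exists on the whole interval, and $\|L\|^2\le c/\underline\sigma$.

Now define

$$\tilde\Pi_t=\int_t^Te^{-r(s-t)}e^{A^\top(s-t)}L_s^\top L_se^{A(s-t)}ds\succeq0 .$$

This function is bounded and Lipschitz, uniformly in $\Pi$. The map $\Pi\mapsto\tilde\Pi$ is continuous for locally uniform convergence, so the Schauder–Tychonoff theorem gives a fixed point.

Along $\dot\xi=(A-KL)\xi$ we have

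$$\frac d{dt}\,\xi^\top\Sigma^{-1}\xi=-|L\xi|^2-\xi^\top\Sigma^{-1}\Gamma\Sigma^{-1}\xi\le0 .$$

This bounds the transition matrix, and (5.2d) then has a bounded solution. □

*Theorem 5.2:* Under (5.1) and the assumptions following it, let $T\le\infty$ and take any solution as in Lemma 5.1.

i) The pair

$$u^\circ=b+Lz,\qquad f=b+L\hat z,\qquad d\hat z=A\hat z\,dt+K(dY-f\,dt),\quad\hat z_0=0,\tag{5.3}$$

is a nonexplosive equilibrium on the Wiener base. Every equilibrium with a different outcome has a strictly lower payoff. If $T<\infty$, there is no other outcome on any sunspot-free base.

ii) The unique solution of the commitment problem is $u=L(z-\hat z)$, where $d\hat z=A\hat z\,dt+K\,dY$ and $\hat z_0=0$.

*Proof:* Under $u^\circ$, the process $\hat z$ in (5.3) is the Kalman–Bucy filter, so $f=\hat u^\circ$.

Let $u$ be any control. Then

$$d\hat z=(A-KL)\hat z\,dt+K(u-b)\,dt+K\,dW .$$

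The bounded transition matrix and Young's convolution inequality give $\|\hat z\|_u<\infty$.

Put $\psi=(\Pi z+m)^\top\hat z$. By (5.2) and the identity $\Pi K=(C-L)^\top$, the drift of $e^{-rt}\psi_t$ is

$$e^{-rt}\big[-x\cdot L\hat z+(x-u^\circ)\cdot(u-b)\big].$$

We have $\psi_0=0$, and $\psi_T=0$ if $T<\infty$. If $T=\infty$, then $e^{-rt}E^u\psi_t$ is integrable in $t$, so it tends to zero along a sequence. In both cases $\langle x,L\hat z\rangle_u=\langle x-u^\circ,u-b\rangle_u$. Therefore

$$J(u,f)=\langle u^\circ,u-b\rangle_u-\tfrac12\|u\|_u^2=J(u^\circ,f)-\tfrac12\|u-u^\circ\|_u^2,$$

where we used the fact that the law of $u^\circ$ does not depend on $u$. Thus (5.3) is an equilibrium.

Under $Q$ we have $d\hat z=A\hat z\,dt+K\,d\nu$, so $G_t\le\text{const}\cdot(1+|\hat z_t|^2)$. Under $P^0$, $\hat z$ is a continuous Gaussian process with $E^0|\hat z_t|^2\le\text{const}\cdot(1+t^2)$. This gives (4.6), and Theorem 4.3 completes i).

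By Theorem 4.1, $\alpha^*(\nu)=u^\circ-f=L(z-\hat z)$. Proposition 3.1 now gives ii). □

Part ii) is the continuous-time version of the ARMA extension proposed in [3]. It needs no analog of the concavity conditions imposed there.

*Remark 5.1:* Take scalar data $A=-\kappa$, $C=1$, $\Gamma=\gamma$, with $\bar x$ constant, $T=\infty$, and $\Sigma_0$ at its steady-state value. Then

$$u^\circ_t=\frac{r+\kappa}{r+\kappa+\lambda}\,\bar x+\frac{r+2\kappa}{r+2\kappa+\lambda}\,z_t,$$

where $\lambda=L^2\Sigma$ is the positive root of $\lambda(\lambda+2\kappa)(r+2\kappa+\lambda)^2=\gamma(r+2\kappa)^2$. This is the counterpart of the solution in [10]. By (4.2), every other equilibrium outcome has a strictly larger discounted mean square of anticipated inflation $f$.

## VI. The Discrete-Time Model with Short Periods

Theorem 4.1 is not exact in discrete time. With two stages, the first-stage gain of a linear equilibrium solves

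$$1-L=\beta\rho^2Lp_0/(L^2p_0+1),$$

where $\rho$ is the autoregressive coefficient of $x$ and $p_0$ is the ratio of the variances of $x_0$ and $w_0$. The committed gain solves the same equation with the denominator squared [3, eq. (3.7)]. The deviation used in Theorem 4.1 now changes the variance of $y_i$, so the public can detect it. We show that this effect vanishes with the period length.

Fix $T=n\Delta<\infty$, $r\ge0$, and $\kappa,\gamma,\Sigma_0>0$. Consider (2.1) for $i=0,\dots,n-1$, with

$$x_i=\bar x_i+z_i,\qquad z_{i+1}=\rho z_i+v_i,\qquad\rho=e^{-\kappa\Delta},\qquad\beta=e^{-r\Delta}.$$

The $\bar x_i$ are deterministic. The variables $z_0,v_i,w_i$ are independent centered Gaussians with variances $\Sigma_0$, $\gamma\Delta$, and $1/\Delta$. Equilibria are defined as in Definition 2.1, with Borel forecasts $f_i(I_i)$ and possibly randomized policies.

Let $\Sigma_i,\Pi_i,L_i,K_i$ be the values at time $i\Delta$ of the solution in Lemma 5.1 for $A=-\kappa$, $C=1$, $\Gamma=\gamma$.

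*Theorem 6.1:* For each $M$ there is a constant $c$, independent of $\Delta$, such that every equilibrium with $\Delta\sum_iEu_i^4\le M$ satisfies

$$\Delta\sum_{i}E\Big(u_i-E[u_i|I_i]-L_i\big(x_i-E[x_i|I_i]\big)\Big)^2\le c\,\Delta^{1/4}.$$

The hypothesis concerns only the equilibrium path, and no regularity of the strategies is assumed. The proof uses the following estimate, which is proved in the Appendix.

*Lemma 6.1:* Let $\Theta$ have mean zero and $E\Theta^2\le1$. Let $p$ be the density of $\Theta$ plus an independent standard normal variable. Let $p'$ be the $N(0,1+s)$ density, with $0\le s\le\frac12$. Then, for an absolute constant $c_0$,

$$\int(p'-p)^2/p\le c_0\,(E\Theta^4+s^2).$$

*Proof of Theorem 6.1:* We may assume that $\Delta$ is small. Constants depend only on $M$ and the fixed parameters. Write

$$\|a\|^2=\Delta\sum\beta^iEa_i^2,\qquad S(a)=\Delta\sum\beta^iE\big(x_ia_i-\tfrac12a_i^2\big),$$

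and call $a$ balanced if $E[a_i|I_i]=0$ for all $i$.

*Step 1: Completion of squares.* Consider a policy $f+a$ with $a$ balanced and $\|a\|$ bounded by a constant. Define

$$\check z_0=0,\qquad\check z_{i+1}=\rho\big(\check z_i+K_i\Delta(y_i-f_i)\big),\qquad\xi=z-\check z .$$

Then $Ex_ia_i=E\xi_ia_i$, the moments $E\xi_i^2$ are uniformly bounded, and

$$E\xi_{i+1}^2=\rho^2E(\xi_i-K_i\Delta a_i)^2+(\rho^2K_i^2+\gamma)\Delta .$$

By (5.2), $\beta\rho^2\Pi_{i+1}=\Pi_i-\Delta L_i^2+O(\Delta^2)$, $\Pi_iK_i=1-L_i$, and $\Pi_n=0$. Summing the increments of $\frac12\beta^i\Pi_iE\xi_i^2$ gives

$$S(a)=V_\Delta-\tfrac12\|a-L\xi\|^2+O(\Delta),\tag{6.1}$$

where $V_\Delta=\frac12\Pi_0\Sigma_0+\frac12\Delta\sum\beta^i\Pi_i(K_i^2+\gamma)$.

Now let $a^\circ_i=L_i(z_i-\hat z_i)$, where $\hat z$ is the Kalman predictor for the policy $f+a^\circ$:

$$\hat z_{i+1}=\rho\Big(\hat z_i+\frac{L_is_i\,\Delta}{1+\Delta L_i^2s_i}(y_i-f_i)\Big),\qquad s_{i+1}=\frac{\rho^2s_i}{1+\Delta L_i^2s_i}+\gamma\Delta,$$

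with $\hat z_0=0$ and $s_0=\Sigma_0$. Under that policy $a^\circ$ is balanced and Gaussian. The recursion for $s_i$ is a first-order scheme for (5.2a), so $s_i=\Sigma_i+O(\Delta)$ and $E(\hat z_i-\check z_i)^2=O(\Delta^2)$. Hence (6.1) gives $S(a^\circ)=V_\Delta+O(\Delta)$.

*Step 2: A nearly undetectable deviation.* From now on, $a=u-f$ is the equilibrium surprise and $Q$ is the equilibrium law of the observations. Put $h_i=E[a_i^4|I_i]$, so that $\Delta\sum Eh_i\le16M$. Let $\tau$ be the first $i$ with $\Delta\sum_{j\le i}h_j>\Delta^{-1/2}$, and let $\tau=n$ if there is none. Then

$$Q(\tau<n)\le16M\Delta^{1/2}.$$

Consider the deviation $f+a'$. For $i<\tau$, set $a'_i=a_i^\circ$. For $i\ge\tau$, draw $a'_i$ by private randomization from the equilibrium conditional law of $a_i$ given $I_i$. Then $a'$ is balanced. Let $Q'$ be the resulting law of the observations.

Given $I_i$, the conditional laws of $\sqrt\Delta\,(y_i-f_i)$ under $Q$ and $Q'$ agree for $i\ge\tau$. For $i<\tau$ they are the laws $p$ and $p'$ of Lemma 6.1, with

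$$\Theta=\sqrt\Delta\,a_i,\qquad E[\Theta^4|I_i]=\Delta^2h_i\le\Delta^{1/2},\qquad s=\Delta L_i^2s_i .$$

Let $\chi_i$ be the integral in that lemma, with $\chi_i=0$ for $i\ge\tau$. Then $\sum\chi_i\le c\Delta^{1/2}$ along every history.

If $\ell_i$ is the likelihood ratio of $I_i$, then $\ell_i^2/\prod_{j<i}(1+\chi_j)$ is a $Q$-martingale. Therefore $E^Q(\ell_n-1)^2\le c\Delta^{1/2}$. For every function $\Phi$ of the observations it follows that

$$|E^{Q'}\Phi-E^Q\Phi|\le c\,\Delta^{1/4}\big(E^Q\Phi^2\big)^{1/2}.\tag{6.2}$$

In particular, $Q'(\tau<n)\le c\Delta^{1/2}$.

*Step 3: Comparison of payoffs.* Run $a'$ and $a^\circ$ on the same $z$ and $w$, so that they agree before $\tau$. By the Cauchy–Schwarz inequality and Gaussian moment bounds, the terms of $S(a^\circ)$ with $i\ge\tau$ contribute $O(\Delta^{1/4})$.

In $S(a')$, the terms $x_ia'_i1_{\{i\ge\tau\}}$ have mean zero. The quadratic terms with $i\ge\tau$ are bounded by $E^{Q'}\Phi$, where $\Phi=1_{\{\tau<n\}}\Delta\sum\sqrt{h_i}$. We have $E^Q\Phi^2\le16TM$, and hence $E^Q\Phi\le c\Delta^{1/4}$ by the Cauchy–Schwarz inequality. So (6.2) gives

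$$S(a')\ge S(a^\circ)-c\Delta^{1/4}.$$

Next take $\Phi=\Delta\sum\beta^if_i^2$, for which $E^Q\Phi^2\le TM$. By (6.2) the deviation is admissible, and the equilibrium condition reads

$$S(a)-\tfrac12E^Q\Phi\ge S(a')-\tfrac12E^{Q'}\Phi .$$

Using (6.2) again, $S(a)\ge V_\Delta-c\Delta^{1/4}$. Then (6.1) gives $\|a-L\xi\|^2\le c\Delta^{1/4}$.

Finally, $a_i-L_i(x_i-E[x_i|I_i])$ equals $a_i-L_i\xi_i$ minus its conditional mean given $I_i$, so its second moment is no larger. Since $\beta^i\ge e^{-rT}$, the theorem follows. □

## VII. Conclusion

In continuous time the policy maker can replace his surprises by any other balanced control without changing the law of what the public sees. No system of expectations can penalize such a replacement. This is why the solution of the control problem with active learning reappears in every equilibrium, and why the whole cost of discretion lies in anticipated inflation.

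Three questions remain open. We have not proved existence for preferences that are neither bounded nor of the form (5.1). For bounded preferences, we do not know whether the forecast in Theorem 5.1 is a function of $Y$ alone. In discrete time, Theorem 6.1 controls the surprises but not the forecasts, and it does not give uniqueness for a fixed period length.

## Appendix

*Proof of Lemma 6.1:* Let $\varphi$ be the standard normal density. Jensen's inequality gives

$$p(y)=\varphi(y)\,Ee^{\Theta y-\Theta^2/2}\ge e^{-1/2}\varphi(y).$$

Write $p=p_1+p_2$, where $p_1$ and $p_2$ are the contributions of $\{|\Theta|\le1\}$ and $\{|\Theta|>1\}$. Let $m_k=E[\Theta^k;|\Theta|\le1]$. The Hermite expansion of $p_1/\varphi$ gives

$$\int\frac{(p_1-\varphi)^2}{\varphi}=(m_0-1)^2+\sum_{k\ge1}\frac{m_k^2}{k!}.$$

Each of $|m_0-1|$ and $|m_k|$, $k\ge1$, is at most $E\Theta^2$. For $k=1$ this uses $E\Theta=0$. The right side is therefore at most $e\,E\Theta^4$. Moreover,

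$$\int\frac{p_2^2}{p}\le\int p_2\le E\Theta^4,\qquad\int\frac{(p'-\varphi)^2}{\varphi}=(1-s^2)^{-1/2}-1\le s^2 .$$

The lemma follows from $(p'-p)^2\le3\big[(p'-\varphi)^2+(p_1-\varphi)^2+p_2^2\big]$. □
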